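# When Can Piecewise-Linear Approximation of a Robust Geometric Program Be Beaten?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hsiung, Kim, and Boyd found the best piecewise-linear approximations of the two-term log-sum-exp function and used them to solve robust geometric programs. Accuracy $\epsilon$ then costs order $\epsilon^{-1/2}$ robust linear inequalities, and $O(\epsilon^{-(k-1)/2})$ suffice for a fixed number $k$ of terms.

For ellipsoidal uncertainty in $\mathbf R^L$ we give an explicit semidefinite formulation of the two-term constraint of size $O(L\log(1/\epsilon)\log\log(1/\epsilon))$. For ellipsoidal uncertainty and every fixed $k$, we lower the exponent from $(k-1)/2$ to $\min\{(k-2)/2,(k-1)/3\}$, up to logarithmic factors.

For general polyhedral uncertainty and fixed $k$, we prove that $(k-1)/2$ is the optimal exponent among all formulations built from cones of dimension at most three. These include all linear, second-order cone, and geometric programs. Under the strong exponential time hypothesis, no algorithm evaluates the constraint with a smaller exponent. Two further lower bounds show that polylogarithmic size is lost, even for two terms, if we replace ellipsoids by general polytopes or semidefinite cones by three-dimensional ones.

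**Key words:** Geometric programming, robust optimization, piecewise-linear approximation, semidefinite programming, extended formulation.

## 1 Introduction

### 1.1 Robust geometric programming

Write $\mathbf{lse}(z)=\log(e^{z_1}+\cdots+e^{z_k})$. A geometric program (GP) in convex form minimizes a linear function of $y\in\mathbf R^n$ subject to linear equations and constraints $\mathbf{lse}(Ay+b)\le0$. In the robust model of Hsiung, Kim, and Boyd [HKB08], $A$ and $b$ are affine functions of a parameter $u\in\mathcal U\subset\mathbf R^L$, and each constraint becomes

$$F(y)=\max_{u\in\mathcal U}\mathbf{lse}(z(y,u))\le0,\qquad z(y,u)=A(u)y+b(u). \tag{1}$$

The uncertainty is *ellipsoidal* if $\mathcal U$ is the Euclidean unit ball, to which any ellipsoid can be reduced. It is *polyhedral* if $\mathcal U$ is a nonempty polytope given by $K$ inequalities.

We call $\mathcal C\subseteq\mathbf R^n$ an *$\epsilon$-approximation* of (1) if

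$$\{y\mid F(y)\le-\epsilon\}\subseteq\mathcal C\subseteq\{y\mid F(y)\le0\}. \tag{2}$$

If every constraint is replaced by an $\epsilon$-approximation, all feasible points are robustly feasible. The optimal value is no worse than that of the robust GP with its constraints tightened by $\epsilon$. We ask how small a description of $\mathcal C$ can be.

### 1.2 Earlier work

The main result of [HKB08] identifies the unique best $r$-piece convex piecewise-linear (PWL) lower and upper approximations of $\mathbf{lse}$ for $k=2$. Each piece gives one robust linear inequality, and the error is observed numerically to decay like $r^{-2}$. Longer constraints are reduced conservatively to two-term ones, with a loss that need not vanish as $r$ grows.

Chassein and Goerigk [CG14] proved that the general problem is co-NP-hard. Further safe approximations are given in [SBH18], and exact reformulations for other uncertainty structures in [CS13].

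Without uncertainty, auxiliary variables give approximations of size polynomial in $\log(1/\epsilon)$ for the second-order cone, the logarithm, and the exponential [BTN01, FSP19, YX21]. These constructions do not transfer directly to (1), because their auxiliary variables would have to depend on $u$. We know of no earlier formulation of (1) that improves on the PWL exponent, and no earlier lower bound on this exponent that allows auxiliary variables.

### 1.3 Overview and outline

In §2 we define small-cone and semidefinite formulations and record the cost of PWL approximation. In §3 we improve on that cost for ellipsoids. In §4 we prove the lower bounds for polytopes. For two terms, the worst-case sizes are as follows.

| Uncertainty | Small-cone formulations | Semidefinite formulations |
|---|---|---|
| Ellipsoidal | at least $\epsilon^{-1/8+o(1)}$ | $O(L\log(1/\epsilon)\log\log(1/\epsilon))$ |
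| Polyhedral | optimal exponent $1/2$ | not polynomial in $\log(1/\epsilon)$ |

All three lower bounds are unconditional and hold with $n+L+K=O(\log^2(1/\epsilon))$. Open cases are listed in §5, and the appendices contain the proofs. Throughout, $k\ge2$ is fixed, $\epsilon$ is small, and implied constants may depend on $k$.

## 2 Formulations and the cost of PWL approximation

### 2.1 Definitions

An *$\epsilon$-formulation* of (1) is a description

$$\mathcal C=\{y\mid (y,w)\in\mathcal A\text{ for some }w\in\mathcal K_1\times\cdots\times\mathcal K_N\} \tag{3}$$

of an $\epsilon$-approximation, where $\mathcal A$ is an affine subspace and the $\mathcal K_l$ are closed convex cones. Free auxiliary variables are allowed, since they can be projected out of $\mathcal A$. The description may depend on the data in any way.

The formulation is *small-cone*, of size $N$, if each $\mathcal K_l$ has dimension at most three. This covers linear inequalities, exponential and power cones, and any closed convex constraint on two affine expressions. A second-order cone in $\mathbf R^{L+1}$ needs at most $L$ small cones, and a nonrobust $k$-term GP constraint needs $k+1$.

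The formulation is *semidefinite* if the $\mathcal K_l$ are positive semidefinite cones. Its size is then the sum of their orders.

Let $\Delta_k$ be the probability simplex, $H$ the entropy, and $\mathrm{KL}$ the relative entropy. With $p_i=e^{z_i-\mathbf{lse}(z)}$ we have the Gibbs identity

$$\mathbf{lse}(z)-q^Tz-H(q)=\mathrm{KL}(q\|p)\ge0,\qquad q\in\Delta_k. \tag{4}$$

When $k=2$ we identify $p\in[0,1]$ with $(p,1-p)$.

### 2.2 The PWL baseline

Let $0\le a\le p\le b\le1$, with $p=\lambda a+(1-\lambda)b\in(0,1)$. Bounding relative entropy by the $\chi^2$ divergence gives

$$H(p)-\lambda H(a)-(1-\lambda)H(b)=\lambda\mathrm{KL}(a\|p)+(1-\lambda)\mathrm{KL}(b\|p)\le\frac{(p-a)(b-p)}{p(1-p)}. \tag{5}$$

The right side equals
$$(1-a)b+a(1-b)-\tfrac p{1-p}(1-a)(1-b)-\tfrac{1-p}p\,ab.$$
For $a=\sin^2\alpha$ and $b=\sin^2\beta$ with $\alpha,\beta\in[0,\pi/2]$, the arithmetic-geometric mean inequality bounds it by $\sin^2(\beta-\alpha)$. So the best $r$-piece error $\epsilon_r$ satisfies

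$$\frac1{2(r-1)^2}\le\epsilon_r\le\frac{\pi^2}{4(r-1)^2}. \tag{6}$$

For the upper bound, use the minorants in (4) at $r$ equally spaced angles. For the lower bound, a PWL minorant with finite error has slopes in $[0,1]$, including $0$ and $1$. Some $p$ is therefore at distance at least $1/(2(r-1))$ from every slope, and we apply (4) and Pinsker's inequality.

Nesting the two-term approximation $k-1$ times gives at most $r^{k-1}$ pieces and error at most $(k-1)\epsilon_r$. Thus $O(\epsilon^{-(k-1)/2})$ pieces suffice, the classical exponent of polyhedral approximation [Dud74]. Shifting the pieces up by $\epsilon$ and dualizing each robust linear inequality gives a small-cone $\epsilon$-formulation. Its size is $O(K\epsilon^{-(k-1)/2})$ for polytopes and $O(L\epsilon^{-(k-1)/2})$ for ellipsoids.

## 3 Ellipsoidal uncertainty

Write $z(y,u)=c+Bu$, where $c$ and $B$ are affine in $y$. By (4),

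$$F(y)=\max_{q\in\Delta_k}\big(G(q)+H(q)\big),\qquad G(q)=q^Tc+\|B^Tq\|_2. \tag{7}$$

A PWL approximation tests finitely many slopes $q$. We test whole curves or ellipsoids of slopes at once.

### 3.1 Two-term constraints

**Proposition 1.** *Let $m=2^J$ with $J\ge1$, and let $\epsilon=2^{1-m}$. Every two-term constraint (1) with ellipsoidal uncertainty has a semidefinite $\epsilon$-formulation of size*
$$\big(2J(m+1)+4\big)(L+1).$$
*Hence size $O(L\log(1/\epsilon)\log\log(1/\epsilon))$ suffices for all small $\epsilon$. No bound on $y$ or on the data is needed.*

The formulation is explicit. Put $\delta=2^{-m}$. For $a\in\{1,2,4,\ldots,m/2\}$ define the polynomial

$$P_a(t)=at^a\Big(\log2+\sum_{l=1}^{m-a}\frac{(1-2t)^l}l\Big)+t^a-\sum_{l=2}^{m/a}\frac{t^{al}}{l(l-1)},$$

which has degree at most $m$. We impose

$$G(q(t))+P_a(t)+\delta\le0\quad\text{for all }t\in[\tfrac14,\tfrac12], \tag{8}$$

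for each $a$ and for both $q(t)=t^a$ and $q(t)=1-t^a$. We also impose

$$G(q)+H(q)+\delta\le0,\qquad q\in\{0,\delta,1-\delta,1\}. \tag{9}$$

The substitution $q=t^a$ keeps $t$ away from the singularity of the logarithm. Root extraction serves the same purpose in [FSP19]. Appendix A.1 bounds the error and converts (8) exactly into semidefinite constraints.

Table 1 compares the sizes. It is computed from the formulas and says nothing about solver time.

| $\epsilon$ | Pieces needed by the best PWL approximation, by (6) | Size in Proposition 1, divided by $L+1$ |
|---|---|---|
| $2^{-15}$ | at least $129$ | $140$ |
| $2^{-31}$ | at least $32{,}769$ | $334$ |
| $2^{-63}$ | more than $2\cdot10^9$ | $784$ |

Table 1: Two-term constraints. Each PWL piece gives one second-order cone in $\mathbf R^{L+1}$.

### 3.2 Constraints with more terms

**Proposition 2.** *For fixed $k\ge2$, every $k$-term constraint (1) with ellipsoidal uncertainty has semidefinite $\epsilon$-formulations of each of the sizes*
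$$O\big(L\,\epsilon^{-(k-2)/2}\log(1/\epsilon)\log\log(1/\epsilon)\big)\quad\text{and}\quad O\big(L\,\epsilon^{-(k-1)/3}\log^{k-1}(1/\epsilon)\big).$$

Both approximate the original constraint, with no conservative reduction to two terms. The second replaces affine pieces by support functions of ellipsoids. It uses Hildebrand's theorem on Lorentz-positive maps [Hil11], whose relevance to robust optimization is explained in [BEN09]. See Appendix A.2.

### 3.3 Small cones are not enough

**Proposition 3.** *Let $k=L=2$, let $\mathcal U$ be the unit disc, and let $y=(c,B)\in\mathbf R^6$. Every small-cone $\epsilon$-formulation of (1) has size $\Omega(\epsilon^{-1/8}/\log^9(1/\epsilon))$.*

Thus no linear, second-order cone, or geometric program attains the size in Proposition 1. Fawzi [Faw19] separated semidefinite from second-order cone representability for exact formulations. Our proof, in Appendix C, uses the classical smoothing property of the Radon transform. It is related in spirit to the discrepancy bound of [HHL20].

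## 4 Polyhedral uncertainty

### 4.1 Lower bounds for formulations

The optimality theorem of [HKB08] compares PWL approximations of the two-term function with one another. At the level of exponents, the next result extends it to every fixed $k$ and to all small-cone formulations.

**Proposition 4.** *Fix $k\ge2$ and $\gamma>0$. For all sufficiently small $\epsilon$ there is a $k$-term constraint (1) with polyhedral uncertainty and $n+L+K=O_{k,\gamma}(\log^2(1/\epsilon))$ such that:*

*(a) every small-cone $\epsilon$-formulation has size at least $\epsilon^{-(k-1)/2+\gamma}$;*

*(b) the least size of a semidefinite $\epsilon$-formulation grows faster than every power of $\log(1/\epsilon)$.*

By §2.2, these constraints have linear formulations of size $O(\epsilon^{-(k-1)/2}\log^2(1/\epsilon))$. So the exponent $(k-1)/2$ is exact.

### 4.2 Lower bounds for algorithms

The strong exponential time hypothesis (SETH) [IP01] states that for each $\delta>0$ there is a $c$ such that $c$-SAT in $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$.

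**Proposition 5.** *Fix $k\ge2$, and consider (1) with polyhedral uncertainty and rational input. Deciding whether $F(y)\le0$ is co-NP-hard. If SETH holds and $0<\gamma<(k-1)/2$, no deterministic algorithm computes $F(y)$ to within $\epsilon$ in time $\epsilon^{-(k-1)/2+\gamma}$ times a polynomial in the input length.*

In particular, two-term constraints are already hard. Solving one linear program per PWL piece attains the exponent $(k-1)/2$. Propositions 4 and 5 are proved in Appendix D.

## 5 Conclusions

For ellipsoidal uncertainty, semidefinite formulations improve on the PWL exponent for every fixed number of terms. For two terms their size is nearly linear in the number of digits of accuracy. For general polytopes, the PWL exponent is optimal among small-cone formulations and, under SETH, among evaluation algorithms.

We do not claim that the bounds in Propositions 1–3 are sharp. Proposition 4(b) does not determine the semidefinite exponent for polytopes, although recent exponential lower bounds such as [KL26] may strengthen it. Our hard polytopes are specially constructed, and the lower bounds do not apply to boxes.

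## A Proofs of the upper bounds

### A.1 Proof of Proposition 1

Let $t\in[\frac14,\frac12]$ and $p=t^a$. Use the expansions
$$-\log t=\log2+\sum_{l\ge1}\frac{(1-2t)^l}l,\qquad -(1-p)\log(1-p)=p-\sum_{l\ge2}\frac{p^l}{l(l-1)}.$$
They give
$$H(p)-P_a(t)=at^a\sum_{l>m-a}\frac{(1-2t)^l}l-\sum_{l>m/a}\frac{p^l}{l(l-1)}.$$
This is a difference of nonnegative quantities. The first is at most $a2^{-a}2^{-(m-a)}/(m-a+1)\le\delta$, and the second is at most $p^{m/a}\le\delta$. Hence $|H(t^a)-P_a(t)|\le\delta$.

By (7) and the symmetry of $H$, if $F(y)\le-2\delta$ then (8) and (9) hold.

Conversely, assume (8) and (9). The intervals $[2^{-2a},2^{-a}]$ cover $[\delta,\frac12]$, so $G+H\le0$ on $[\delta,1-\delta]$. For $0<p<\delta$, convexity of $G$, (9), and (5) give
$$G(p)+H(p)\le-\delta+H(p)-\frac p\delta H(\delta)\le-\delta+\frac{\delta-p}{1-p}\le0.$$
The other end is symmetric, so $F(y)\le0$. This proves (2).

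Put $\rho(t)=-q(t)^Tc-P_a(t)-\delta$. Condition (8) says that
$$S(t)=\begin{bmatrix}\rho(t)&q(t)^TB\\B^Tq(t)&\rho(t)I_L\end{bmatrix}\succeq0\quad\text{on }[\tfrac14,\tfrac12].$$
The matrix Markov–Lukács theorem [DS02] states that a real symmetric matrix polynomial of degree at most $m$, with $m$ even, is positive semidefinite on this interval exactly when
$$S(t)=V_{m/2}(t)^TXV_{m/2}(t)+(t-\tfrac14)(\tfrac12-t)V_{m/2-1}(t)^TYV_{m/2-1}(t)$$
for some $X,Y\succeq0$. Here $V_d(t)=(1,t,\ldots,t^d)^T\otimes I_{L+1}$.

Matching coefficients gives affine equations in $(y,X,Y)$, and the orders of $X$ and $Y$ sum to $(m+1)(L+1)$. There are $2J$ conditions (8). Each of the four conditions (9) is one matrix inequality of order $L+1$. ∎

### A.2 Proof of Proposition 2

For the first bound, take a PWL upper approximation of $\mathbf{lse}(z_2,\ldots,z_k)$ with error $\epsilon/2$ and $O(\epsilon^{-(k-2)/2})$ pieces $g_j$. The functions $F_j=\max_u\mathbf{lse}(z_1,g_j(z_2,\ldots,z_k))$ satisfy $F\le\max_jF_j\le F+\epsilon/2$. Apply Proposition 1 to each $F_j$ with accuracy $\epsilon/2$, and intersect.

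For the second bound, let $0<T\le1/(4k^2)$.

*Ellipsoids below the entropy.* Fix $\bar q\in\Delta_k$ with support $I$. Sums below run over $I$. For $w\in\mathbf R^I$ with $\sum\bar q_iw_i=0$, put
$$q_i=\bar q_i(1+w_i),\qquad \Psi(w)=\sum(\bar q_i/2+T)w_i^2,$$
with $q_i=0$ outside $I$. Define
$$E(\bar q)=\Big\{(q,\tau)\ \Big|\ \tau=-\sum q_i\log\bar q_i-\sigma,\quad\Psi(w)+\sigma^2/T\le\sigma\Big\}.$$
This is an affine image of the unit ball of $\mathbf R^k$. On it $\Psi\le T/4$, so $|w_i|\le\frac12$ and $q\in\Delta_k$. Also $H(q)-\tau=\sigma-\mathrm{KL}(q\|\bar q)$.

The series for $(1+w)\log(1+w)-w$ gives
$$\Big|\mathrm{KL}(q\|\bar q)-\tfrac12\sum\bar q_iw_i^2\Big|\le\sum\bar q_i|w_i|^3. \tag{10}$$
Since $\sigma\ge\Psi$,
$$\sigma\ge\Psi+\frac{\Psi^2}T\ge\sum\Big(\frac{\bar q_iw_i^2}2+Tw_i^2+\frac{\bar q_i^2w_i^4}{4T}\Big)\ge\sum\bar q_i\Big(\frac{w_i^2}2+|w_i|^3\Big).$$
Thus $\tau\le H(q)$. By (4), $q^Tz+\tau\le\mathbf{lse}(z)$ for every $(q,\tau)\in E(\bar q)$ and every $z$.

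*Choice of centers.* Use all $\bar q\in\Delta_k$ in which every coordinate, with at most one exception, is zero or an integer power of $1+T$ in $[T^3/2,1]$. There are $O((T^{-1}\log(1/T))^{k-1})$ such centers.

Given $z$, let $p$ be as in (4), and let $q$ be $p$ conditioned on $\{i\mid p_i\ge T^3\}$. Then $\mathrm{KL}(q\|p)\le-\log(1-kT^3)=O(T^3)$. Round each positive coordinate of $q$ down to a power of $1+T$, except for a largest one, which takes the remaining mass. This gives a center $\bar q$ with $|w_i|\le kT$, and so $\Psi\le k^2T^2\le T/4$.

The value $\sigma=\Psi+4\Psi^2/T$ is at most $2\Psi$ and is therefore feasible. By (10), $\sigma-\mathrm{KL}(q\|\bar q)=O(T^3)$. The corresponding point of $E(\bar q)$ has
$$\mathbf{lse}(z)-q^Tz-\tau=\mathrm{KL}(q\|p)+H(q)-\tau=O(T^3).$$

*The formulation.* Take $T$ to be a small enough constant times $\epsilon^{1/3}$. Then the conditions
$$q^Tz(y,u)+\tau+\epsilon\le0\quad\text{for all }(q,\tau)\in E(\bar q),\ \|u\|_2\le1,$$
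one for each center, define an $\epsilon$-approximation.

Hildebrand's theorem [Hil11] states that, for $a,b\ge2$, the biaffine functions nonnegative on the product of the unit balls of $\mathbf R^a$ and $\mathbf R^b$ are described by one linear matrix inequality of order $ab$ with auxiliary variables. So each center costs at most $k\max\{L,2\}$. ∎

## B Slack matrices

A *slack matrix* of $\mathcal C$ is a matrix $S_{ij}=\sigma_j(y_i)$, where $y_i\in\mathcal C$ and the $\sigma_j$ are affine functions nonnegative on $\mathcal C$. The nonnegative rank $\operatorname{rank}_+S$ is the least number of nonnegative rank-one matrices with sum $S$. The psd rank is the least order of matrices $X_i,Y_j\succeq0$ with $S_{ij}=\operatorname{tr}X_iY_j$.

The first lemma is the standard factorization argument [Yan91, GPT13, BFPS15].

**Lemma 1.** *If $\mathcal C$ has a small-cone formulation of size $N$, each slack matrix is a sum of $N+1$ nonnegative matrices of rank at most three. If it has a semidefinite formulation of size $N$, each slack matrix has psd rank at most $N+1$.*

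*Proof.* In (3), replace $\mathcal K_l$ by its smallest face containing all feasible $w_l$. Some feasible $w$ then lies in the relative interior of the product. Conic duality gives
$$\sigma_j(y)=\gamma_j+\sum_l\beta_{jl}(w_l)$$
for all feasible $(y,w)$, where $\gamma_j\ge0$ and $\beta_{jl}$ is linear and nonnegative on the $l$th face. Evaluate this at one feasible $w$ for each $y_i$. For the second claim, recall that a face of a semidefinite cone is a semidefinite cone of no larger order, and is self-dual in its span. ∎

The next lemma lets us treat all three-dimensional cones at once.

**Lemma 2.** *Let the $I\times J$ matrix $S$ be a sum of $N$ nonnegative matrices of rank at most three, and let $\nu>0$. There is a matrix $S'$ with*
$$S\le S'\le\Lambda S+\nu\ \text{ entrywise},\qquad\operatorname{rank}_+S'\le\Lambda N,$$
*where $1\le\Lambda=O\big(\log^4(2IJ(1+\max S/\nu))\big)$.*

*Proof.* Assume $S\ne0$. In each summand, discard zero rows and scale the others to have sum one. It suffices to treat each scaled summand with additive error $\nu'=\min\{\frac12,\nu/(J\max S)\}$. After scaling back and summing, the additive error in a row is at most $\nu'$ times its row sum in $S$, hence at most $\nu$. So assume that the rows of $S$ are probability vectors lying in an affine plane.

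Fix $0<\theta\le1$, and put $f_j(i)=S_{ij}+\theta$. Call columns $j,j'$ *close* if $f_j/2\le f_{j'}\le2f_j$ on all rows. Let $\mathcal R$ be a maximal set of columns no two of which are close. Every column $j$ has a close representative $j^*\in\mathcal R$.

*Claim.* For each row $i$, at most $\Delta=O(\log^2(2/\theta))$ columns $j\in\mathcal R$ have $f_j(i)\le4\theta$.

To prove this, use orthonormal coordinates $x$ in the plane, with origin at row $i$. Such a column has $f_j=c_j+v_j^Tx$, with $\theta\le c_j\le4\theta$ and $\|v_j\|_2\le1$. On all rows, $\|x\|_1\le2$, $f_j\ge\theta$, and $|v_j^Tx|\le5f_j$.

Round $c_j$ down to a multiple of $\theta/100$. If $\|v_j\|_\infty\le\theta/100$, replace $v_j$ by zero. Otherwise scale $v_j$ down until $\|v_j\|_\infty$ is an integer power of $1.01$. The resulting function satisfies $|\hat f_j-f_j|\le f_j/10$ on all rows. Its coefficient vector lies on one of $O(\log(2/\theta))$ line segments, because the $\ell_\infty$ sphere in the plane has four sides.

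On one segment, let $g$ and $g'$ be the two extreme functions that occur. Their values on the rows lie in $[0.9\theta,2.2]$. Every function that occurs on this segment has the form $\hat f_j=\lambda g+(1-\lambda)g'$ with $0\le\lambda\le1$, and
$$\hat f_j\le(\lambda+\theta/100)g+(1-\lambda+\theta/100)g'\le1.05\hat f_j.$$
Split $[0,1]$ into $O(\log(2/\theta))$ intervals on which both weights in this display vary by a factor of at most $1.1$. Two columns with $\lambda$ in the same interval are close, since $1.1\cdot1.05\cdot1.1/0.9<2$. This proves the claim.

Now form $Z\subseteq\mathcal R$ by including each column independently with probability $1/(\Delta+1)$. Consider the rectangle
$$\{i\mid f_j(i)>4\theta\text{ for all }j\in Z\}\times\{j\mid j^*\in Z\}.$$
All entries of $S$ in it exceed $\theta$. An entry $S_{ij}\ge8\theta$ has $f_{j^*}(i)>4\theta$, so by the claim it lies in the rectangle with probability at least $1/(e(\Delta+1))$. Hence a family $\mathcal F_\theta$ of $O(\Delta\log(2IJ))$ such rectangles covers all entries that are at least $8\theta$.

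Let $\theta$ run over the powers of two in $[\nu'/16,1]$, and set
$$S'=\nu'+\sum_\theta16\theta\sum_{R\in\mathcal F_\theta}\mathbf 1_R.$$
If $S_{ij}>\nu'$, some such $\theta$ has $8\theta\le S_{ij}<16\theta$. Thus $S'\ge S$. Only values $\theta<S_{ij}$ contribute to entry $(i,j)$, so $S'\le\nu'+32\max_\theta|\mathcal F_\theta|\,S$. Finally, $\operatorname{rank}_+S'\le1+\sum_\theta|\mathcal F_\theta|$. ∎

## C Proof of Proposition 3

Let $\mathcal C$ be an $\epsilon$-approximation with a small-cone formulation of size $N$, and put $t=\epsilon^{1/4}$.

*A slack matrix.* Write $z=(\zeta+\xi-\log2,\ \zeta-\xi-\log2)$. Then $\mathbf{lse}(z)=\zeta+\log\cosh\xi$, and for $|\mu|\le1$,
$$\zeta+\mu\xi-\mu^2/2-\mu^4\le\mathbf{lse}(z)\le\zeta+\xi^2/2. \tag{11}$$
The left inequality follows from (4) at $q=(1+\mu)/2$, since $\log2-H(q)=\sum_{j\ge1}\mu^{2j}/(2j(2j-1))$.

For $(a,b)\in[0,1]^2$, define $y_{ab}$ by
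$$\xi(u)=au_1+tb,\qquad\zeta(u)=-a^2(1-u_2)-tabu_1-t^2b^2/2-\epsilon.$$
On the disc, $\zeta+\xi^2/2=-\epsilon-\frac{a^2}2(2-2u_2-u_1^2)\le-\epsilon$. So $y_{ab}\in\mathcal C$.

For $(X,Y)\in[0,1]\times[0,3]$, put $u=(tX,\sqrt{1-t^2X^2})$ and $\mu=tY$. By (11), the affine function
$$\sigma_{XY}(y)=2t^{-2}\big(-\zeta(u)-\mu\xi(u)+\mu^2/2+\mu^4\big)$$
is nonnegative on $\mathcal C$. With $d=Y-aX-b$,
$$\sigma_{XY}(y_{ab})=d^2+t^{-2}\big(2\mu^4+2\epsilon+a^2(1-u_2)^2\big)\in[d^2,\ d^2+165t^2].$$

Restrict $a,b,X,Y$ to grids of mesh $t^2$ and apply Lemmas 1 and 2 with $\nu=t^2$. Here $\Lambda=O(\log^4(1/\epsilon))$. Extend the factors to step functions by rounding their arguments down, which changes $d^2$ by at most $24t^2$. We obtain
$$M=\sum_{j=1}^R\alpha_j(a,b)\beta_j(X,Y),\qquad d^2-24t^2\le M\le\Lambda(d^2+190t^2),$$
with $\alpha_j,\beta_j\ge0$ and $R\le\Lambda(N+1)$.

Put $d_0=t\sqrt{404\Lambda}$, which is at most one for small $\epsilon$. After dividing $M$ by $190\Lambda t^2$, we have
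$$M\le1\ \text{ when }d=0,\qquad2\le M\le4\Lambda\ \text{ when }d=d_0. \tag{12}$$

*A smoothing estimate.* Extend functions by zero outside their domains, and define
$$T_d(\alpha,\beta)=\iiint\alpha(a,b)\beta(X,aX+b+d)\,da\,db\,dX.$$
Plancherel's theorem in the second variable, with the unitary Fourier transform, gives
$$(T_d-T_0)(\alpha,\beta)=\int(e^{i\omega d}-1)\iint\overline{\hat\alpha(a,\omega)}\,\hat\beta(X,\omega)e^{i\omega aX}\,da\,dX\,d\omega.$$
The kernel $e^{i\omega aX}$ has operator norm $\sqrt{2\pi/|\omega|}$ on $L^2(\mathbf R)$, and $|e^{i\omega d}-1|\le\sqrt{2|\omega|d}$. By Cauchy–Schwarz,
$$|(T_d-T_0)(\alpha,\beta)|\le\sqrt{4\pi d}\,\|\alpha\|_2\|\beta\|_2. \tag{13}$$

*Counting terms.* Fix $j$. Split $\alpha_j$ and $\beta_j$ over the level sets $A_l=\{2^l\le\alpha_j<2^{l+1}\}$ and $B_{l'}=\{2^{l'}\le\beta_j<2^{l'+1}\}$. By (12), pairs with $2^{l+l'}>4\Lambda$ contribute to neither $T_0$ nor $T_{d_0}$. Applying (13) to the other pairs gives
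$$|(T_{d_0}-T_0)(\alpha_j,\beta_j)|\le\sqrt{4\pi d_0}\sum_{2^s\le4\Lambda}2^{s+2}\sum_l\sqrt{|A_l||B_{s-l}|}=O(\Lambda\sqrt{d_0}),$$
because the inner sum is at most $\sqrt3$.

On the other hand, (12) gives $\sum_j(T_{d_0}-T_0)(\alpha_j,\beta_j)\ge1$. Therefore $N+1=\Omega(\Lambda^{-9/4}t^{-1/2})$, as claimed. ∎

## D Proofs for polyhedral uncertainty

### D.1 Encoding a discrete maximization

Fix integers $Q\ge2$ and $c\ge2$, and let $\Sigma=\{0,\ldots,Q-1\}$. For $\ell\ge1$, put $m=(k-1)\ell$. The variable $y$ consists of one table $y_I:\Sigma^c\to\mathbf R$ for each $I\in\{1,\ldots,m\}^c$. It defines the function
$$f_y(x)=\sum_Iy_I(x_I),\qquad x\in\Sigma^m.$$
Constants in this appendix may depend on $k,Q,c$.

**Lemma 3.** *In time polynomial in $\ell$ one can construct a rational $k$-term constraint (1) with polyhedral uncertainty and $n+L+K=O(\ell^c)$, and a rational $\kappa=\Theta(\ell^{-c-2}(32Q)^{-2\ell})$, such that*
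$$F(y)\ge\kappa\big(\max_xf_y(x)-2^{-\ell}\big)\quad\text{for all }y,$$
$$F(y)\le\kappa\big(\max_xf_y(x)+2^{-\ell}\big)\quad\text{if }\|y\|_\infty\le1.$$

Using curvature to force digits to be integral goes back to [PV91, Mat96]. To get the exact exponent, we need a version that loses only a constant factor per digit.

*Proof.* Let $D=C_0\ell$, where the integer $C_0\ge k$ is chosen at the end. Put
$$\theta_j=D^{-1}(32Q)^{-j},\qquad h_j=\log(1+\theta_j)\in[\theta_j/2,\theta_j].$$

*One block.* A block has probability vectors $\lambda_1,\ldots,\lambda_\ell$ on $\Sigma$. For each $d=1,\ldots,D$ it also has variables $v_j^{(d)}$ and $\zeta_{ja}^{(d)}$. Omitting the superscript, we require $v_{\ell+1}=1$ and, for $j\le\ell$ and $a\in\Sigma$,
$$\lambda_j(a)\le\zeta_{ja}\le\Big(1+\frac{d\theta_j}{16}\Big)\lambda_j(a),\qquad v_{j+1}=\sum_a\zeta_{ja},\qquad v_j=\sum_a(1+\theta_j)^{da}\zeta_{ja}. \tag{14}$$

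Every choice of point masses $\lambda_j$, at digits $x_j$, extends to a solution with $v_j=\exp(d\sum_{i\ge j}h_ix_i)$. Indeed $\sum_{i>j}h_ix_i\le\theta_j/32$, so $1\le v_{j+1}\le1+d\theta_j/16$. We call these solutions *integral*.

For an arbitrary solution, let $A_j$ have law $\lambda_j$. Fix $j$ and $d$, and write $A=A_j$ and $h=dh_j$, so that $Qh\le1/32$. On the support of $A$, the function $g(a)=\zeta_{ja}/\lambda_j(a)$ takes values in $[1,1+h/8]$. Moreover
$$v_{j+1}=\mathbf Eg(A)\ge1,\qquad v_j=\mathbf E\,e^{hA}g(A).$$
Let $A'$ be an independent copy of $A$. Since $A$ is integer valued, $\mathbf E|A-A'|\le2\operatorname{Var}A$. Hence
$$|\operatorname{Cov}(e^{hA},g(A))|\le\tfrac12\cdot2h\cdot\tfrac h8\,\mathbf E|A-A'|\le\tfrac{h^2}4\operatorname{Var}A.$$
Taylor's theorem gives $\mathbf Ee^{hA}\ge e^{h\mathbf EA}+\frac{h^2}2\operatorname{Var}A$. Combining these bounds,
$$v_j\ge v_{j+1}e^{h\mathbf EA}+\tfrac{h^2}4\operatorname{Var}A.$$
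With $\tau=\sum_jh_j\mathbf EA_j\in[0,1/32]$, iteration yields
$$v_1^{(d)}\ge e^{d\tau}+\frac{d^2\theta_\ell^2}{16}\sum_j\operatorname{Var}A_j.$$

Define the affine functions
$$s=\tau-\log4,\qquad t=-\sum_{d=1}^D\frac{v_1^{(d)}}{d\,4^d}.$$
Then $p=e^s\le\frac12$, and the series for $\log(1-p)$ gives
$$t\le\log(1-p)+2^{-D}-\frac{\theta_\ell^2}{64}\sum_j\operatorname{Var}A_j. \tag{15}$$
At integral solutions, $t\ge\log(1-p)$.

*The polytope.* Take $k-1$ blocks, with functions $s_l,t_l,p_l$, and number all their probability vectors $\lambda_1,\ldots,\lambda_m$. For each $I$, add a probability vector $\xi_I$ on $\Sigma^c$ whose marginals are $\lambda_{I_1},\ldots,\lambda_{I_c}$. These variables and constraints define $\mathcal U$, and there are $O(\ell^c)$ of each. Put
$$w_l=t_1+\cdots+t_{l-1}+s_l\quad(l<k),\qquad w_k=t_1+\cdots+t_{k-1},$$
$$z(y,u)=w+\kappa\Big(\sum_Iy_I^T\xi_I\Big)\mathbf 1,\qquad\kappa=\frac{2^{-k-8}\theta_\ell^2}{c\,m^c}.$$

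If each $t_l$ were equal to $\log(1-p_l)$, the numbers $e^{w_l}$ would sum to one, and the last would be at least $2^{1-k}$. So $\mathbf{lse}(w)\ge0$ at integral solutions, which gives $F(y)\ge\kappa\max_xf_y(x)$.

At an arbitrary point of $\mathcal U$, put $V=\sum_{i=1}^m\operatorname{Var}A_i$ and $\Gamma=\theta_\ell^2V/64$. We have $\Gamma\le1$, because $V\le DQ^2$. By (15),
$$\mathbf{lse}(w)\le k2^{-D}+\log\big(1-2^{1-k}(1-e^{-\Gamma})\big)\le k2^{-D}-2^{-k-6}\theta_\ell^2V.$$
Let $x_i$ be a most likely value of $A_i$. Then $\mathbf P(A_i\ne x_i)\le\mathbf P(A_i\ne A_i')\le2\operatorname{Var}A_i$. If $\|y\|_\infty\le1$, a union bound gives
$$\sum_Iy_I^T\xi_I\le f_y(x)+4c\,m^cV.$$
By the choice of $\kappa$, the terms in $V$ cancel. Hence $F(y)\le\kappa\max_xf_y(x)+k2^{-D}$.

The only irrational data are $\log4$ and the $h_j$ in the functions $s_l$. Round them so that each $s_l$ changes by at most $2^{-D}$ on $\mathcal U$. Then $F$ changes by at most $2^{-D}$. Finally, choose $C_0$ so that $(k+1)2^{-D}\le\kappa2^{-\ell}$ for all $\ell$. All data have polynomial bit length and can be computed in polynomial time. ∎

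**Corollary 1.** *Let $2^{-\ell}\le\eta\le\frac14$, and let $\mathcal C$ be an $\epsilon$-approximation of this constraint with $\epsilon\le\kappa\eta$. Let $g_1,g_2,\ldots$ be nonnegative functions, each of the form $f_y$ with $\|y\|_\infty\le\frac12$. Then $(g_i(x)+3\eta)_{i,x}$ is a slack matrix of $\mathcal C$.*

*Proof.* Negate the tables of $g_i$ and subtract $2\eta$ from one table. The resulting $y$ has $\|y\|_\infty\le1$ and $f_y=-g_i-2\eta$. So $F(y)\le-\kappa\eta$, and $y\in\mathcal C$. By the first inequality of Lemma 3, each function $y\mapsto\eta-f_y(x)$ is nonnegative on $\mathcal C$. Evaluating these functions at these points gives the matrix. ∎

### D.2 A nearly maximal nonnegative rank

For $x\in\Sigma^m$ and a tuple $B=(B_1,\ldots,B_m)$ of subsets of $\Sigma$, let $v(B,x)$ be the number of $i$ with $x_i\notin B_i$.

**Lemma 4.** *Let $M(B,x)\ge0$ satisfy $M\ge1$ when $v=0$ and $M\le Q^{-2}$ when $v=1$. Then*
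$$\operatorname{rank}_+M\ge(Q/16)^m/\max M.$$

This is a large-alphabet version of unique disjointness. We use the direct-sum method of [BJKS04, BM13], with a first step similar to the argument of [KRV18]. Low-rank matrices of nearly maximal nonnegative rank were constructed by another method in [KSZ20].

*Proof.* In this proof logarithms have base two. Write $M=\sum_{j=1}^R\alpha_j(B)\beta_j(x)$ with nonnegative factors. Choose $(B,x)$ uniformly subject to $v=0$, so that the pairs $(B_i,x_i)$ are independent. Then choose $J$ with
$$\mathbf P(j\mid B,x)=\alpha_j(B)\beta_j(x)/M(B,x)\le\alpha_j(B)\beta_j(x).$$
We bound the sum of conditional mutual informations $\mathcal I=I(x;J\mid B)+I(B;J\mid x)$ from both sides.

*Upper bound.* Since $\mathcal I\le H(J\mid B)+H(J\mid x)-H(J\mid B,x)$,
$$\mathcal I-H(J)\le\mathbf E\log\frac{\alpha_J(B)\beta_J(x)\mathbf P(J)}{\mathbf P(J\mid B)\mathbf P(J\mid x)}.$$
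The integrand is a function of $(J,B)$ plus a function of $(J,x)$. Its expectation is therefore unchanged under the law
$$\mathbf P(j)\mathbf P(B\mid j)\mathbf P(x\mid j)=\mathbf P(B)\mathbf P(x)\frac{\mathbf P(j\mid B)\mathbf P(j\mid x)}{\mathbf P(j)}.$$
Jensen's inequality bounds it by $\log\sum_{B,x}\mathbf P(B)\mathbf P(x)M(B,x)$. Thus $\mathcal I\le\log R+\log\max M$.

*Lower bound.* Put $W_i=(J,x_{<i},B_{>i})$. By the chain rule, and because conditioning reduces entropy,
$$\mathcal I\ge\sum_i\Big(H(x_i\mid B_i)+H(B_i\mid x_i)-H(x_i\mid B_i,W_i)-H(B_i\mid x_i,W_i)\Big). \tag{16}$$
Here $H(B_i\mid x_i)=Q-1$. Also $H(x_i\mid B_i)=\mathbf E\log|B_i|\ge\log Q-1$, because $\mathbf E(1/|B_i|)\le2/Q$.

Fix $i$. For $a\in\Sigma$, let $b_j(a)$ be the average of $\beta_j(x_{<i},a,x')$ over $x'\in\prod_{l>i}B_l$. Order $\Sigma$ by decreasing $b_J$, breaking ties by a fixed rule. This order depends only on $W_i$. Let $\rho\in\{1,\ldots,Q\}$ be the position of $x_i$.

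Given $(B,x_{\le i})$, the probability that $J=j$ is at most $\alpha_j(B)b_j(x_i)$. For $a\notin B_i$, the conditional probability that $a$ precedes $x_i$ is therefore at most $\sum_j\alpha_j(B)b_j(a)$. This is an average of entries of $M$ with $v=1$, so it is at most $Q^{-2}$.

Consequently, except on an event of probability at most $1/Q$, the set $B_i$ contains the first $\rho$ symbols. Conditioning on the indicator of that event gives
$$H(B_i\mid x_i,W_i)\le1+\mathbf E(Q-\rho)+Q\cdot\tfrac1Q.$$
Comparing the law of $\rho$ with the weights $2^{-\rho}$ gives $H(x_i\mid B_i,W_i)\le H(\rho)\le\mathbf E\rho$.

The two subtracted entropies in (16) thus sum to at most $Q+2$. Each summand is at least $\log Q-4$, and the lemma follows. ∎

### D.3 Proof of Proposition 4

Choose $Q>16$ so that
$$\frac{k-1}2\cdot\frac{\log(Q/16)}{\log(32Q)}>\frac{k-1}2-\gamma.$$
Use Lemma 3 with $c=2$ and the largest $\ell$ for which $\kappa\ell^{-5}\ge\epsilon$. Then
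$$\ell=(1+o(1))\frac{\log(1/\epsilon)}{2\log(32Q)}, \tag{17}$$
so $n+L+K=O(\log^2(1/\epsilon))$.

(a) Put $e_i=\mathbf 1[x_i\notin B_i]-1/m$ and
$$g_B(x)=\tfrac12(v(B,x)-1)^2=\tfrac12\sum_{i,j}e_ie_j.$$
Corollary 1 with $\eta=\ell^{-5}$ shows that $S=g_B(x)+3\eta$ is a slack matrix.

Given a small-cone formulation of size $N$, apply Lemmas 1 and 2 with $\nu=\eta$. The matrix has $2^{Qm}$ rows and $Q^m$ columns, so $\Lambda=O(\ell^4)$. The matrix $M=2S'$ is at least one when $v=0$ and is $O(1/\ell)$ when $v=1$. Its largest entry is $O(\ell^6)$.

For large $\ell$, Lemma 4 gives
$$N+1=\Omega\big(\ell^{-10}(Q/16)^{(k-1)\ell}\big).$$
With (17) and the choice of $Q$, this proves (a).

(b) For $f:\{0,1\}^\mu\to\mathbf R_+$, let $\deg_{\rm sos}f$ be the least $d$ such that $f$ is a sum of squares of functions of degree at most $d/2$. We use two published results.

- For odd $\mu$, the function $f(x)=(\sum_i x_i-\mu/2)^2-\frac14$ has $\deg_{\rm sos}f\ge\mu+1$ ([Gri01]; see [LRS15, Theorem 1.12]).
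- If $g:\{0,1\}^\mu\to\mathbf R_+$ has $\deg_{\rm sos}g=d+2$, there is $C_g>0$ with the following property. For $m\ge2\mu$, the matrix $g(x_T)$, indexed by $\mu$-subsets $T\subseteq\{1,\ldots,m\}$ and $x\in\{0,1\}^m$, has psd rank at least $C_g(m/\log m)^{d/4}$ [LRS15, Theorem 1.8].

Fix an odd $\mu$. Sums of squares of bounded degree on $\{0,1\}^\mu$ form a closed cone. Hence $\deg_{\rm sos}(f+3\eta)\ge\mu+1$ for some constant $0<\eta\le\frac14$.

Extend $f(x_T)$ to $\Sigma^m$ by replacing $x_i$ with $\min\{x_i,1\}$. Expanding $(\sum_{i\in T}(x_i-\frac12))^2-\frac14$ expresses this function by tables with entries of modulus at most $\frac14$. For large $\ell$, Corollary 1 and Lemma 1 then show that every semidefinite formulation has size $\Omega_\mu((m/\log m)^{(\mu-1)/4})$. Since $\mu$ is arbitrary, (17) proves (b). ∎

### D.4 Proof of Proposition 5

Take a $c$-CNF formula in $\nu$ variables. Let $Q=2^b$ and $\ell=\max\{3,\lceil\nu/(b(k-1))\rceil\}$, and pack $b$ Boolean variables into each digit. Assign each clause to a tuple $I$ containing its digits. Set $y_I(a)=-1$ if $a$ falsifies a clause assigned to $I$, and $y_I(a)=0$ otherwise. If an index repeats in $I$, read its digit from the first occurrence.

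Then $\max_xf_y(x)$ is zero if the formula is satisfiable, and at most $-1$ if it is not. By Lemma 3, these cases give $F(y)\ge-\kappa/8$ and $F(y)\le-7\kappa/8$, respectively. Adding $\kappa/2$ to every coordinate of $z$, with $c=3$ and $b=1$, proves co-NP-hardness.

An algorithm with the stated running time, used with $\epsilon=\kappa/8$, would decide satisfiability in time
$$(32Q)^{(k-1-2\gamma)\ell}\operatorname{poly}(\nu)=2^{(1+5/b)(1-2\gamma/(k-1))\nu}\operatorname{poly}(\nu).$$
For large $b$, the coefficient of $\nu$ is less than one, and it does not depend on $c$. This contradicts SETH. ∎
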